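\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox[auto counter]{mainresult}[1]{%
  title={\textbf{Main Result~\thetcbcounter~(#1):}},
  attach title to upper={\ },coltitle=black,boxrule=0.5pt}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ttau}{\widetilde{\tau}}

\title{A Short Proof of the Random Projection Guarantee\\ for Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

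\begin{document}
\maketitle

\begin{abstract}
Regularized influence scores \(g^{\top}(F+\lambda I)^{-1}g'\) are often computed after a
random projection to \(m\) dimensions. Hu, Hu, Ma and Zhao proved that a sub-Gaussian
projection preserves all such scores on \(\range(F)\) once \(m\) is of order
\((d_\lambda(F)+\log(1/\delta))/\varepsilon^2\), where \(d_\lambda(F)\) is the
\emph{effective dimension}. The difficulty lies in a dimension-free covariance bound, for which
earlier proofs use generic chaining, entropy duality, or high moments.

We prove the theorem in full with none of these tools. The argument has two parts:
(i)~\textbf{General projection}: the parallelogram law, Markov's inequality and
Cauchy--Schwarz show that any random matrix is at most \(36e^{d_\lambda(F)}\) times as likely to
violate the covariance bound as to distort a worst-case fixed vector; and
(ii)~\textbf{Regularized projection}: a scalar Chernoff bound absorbs this factor, and a
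resolvent identity finishes the proof. We also include short proofs of the matching lower
bound and of the Kronecker-factored extension.
\end{abstract}

\section{Introduction}\label{sec:intro}
Influence functions score the effect of a training example on a prediction by pairing two
gradients through an inverse curvature matrix~\citep{koh2017}. For large models this matrix
is too big to invert, so attribution methods first map both the gradients and the curvature
to a low dimension with a random matrix~\citep{park2023}. \citet{hu2026} determined how low
that dimension can be: with ridge regularization, it is set by the effective dimension of the
curvature.

They also point out that preserving the distances within a dataset, as in the
Johnson--Lindenstrauss (JL) lemma~\citep{jl1984}, does not control a matrix inverse. Their
proof obtains the required uniform control from Talagrand's comparison inequality, and hence
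from the majorizing measure theorem. We show that the one-vector tail bound behind the JL lemma
is enough, provided that it is applied to an auxiliary Gaussian vector instead of the data.

\paragraph{Setup and Notation.}
Fix \(F\in\R^{d\times d}\) with \(F\succeq0\), a ridge parameter \(\lambda>0\), and a random
sketch \(P\in\R^{m\times d}\). The exact and projected influences are
\[
  \tau_\lambda(g,g')\coloneqq g^{\top}(F+\lambda I)^{-1}g',\qquad
  \ttau_\lambda(g,g')\coloneqq (Pg)^{\top}(PFP^{\top}+\lambda I)^{-1}(Pg').
\]
Put \(\tau_0(g,g')\coloneqq g^{\top}F^{\dagger}g'\) and
\(d_\lambda(F)\coloneqq\tr(F(F+\lambda I)^{-1})\). We write \(\norm{\cdot}\) for the Euclidean
and operator norms and \(\fro{\cdot}\) for the Frobenius norm. The \emph{one-vector failure
probability} of the sketch at accuracy \(\eta>0\) is
\[
  p(\eta)\coloneqq\sup_{x\in\R^d}\
  \Pr\Big(\big\lvert\norm{Px}^2-\norm{x}^2\big\rvert>\eta\norm{x}^2\Big).
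\]
For \(\sigma\geq1\), we call \(P\) a \emph{\(\sigma\)-sub-Gaussian sketch} if its rows are
\(W_i^{\top}/\sqrt m\), where the \(W_i\) are i.i.d.\ copies of a vector \(W\) with
\(\E[W]=0\), \(\E[WW^{\top}]=I\), and
\(\E e^{\langle W,x\rangle}\leq e^{\sigma^2\norm{x}^2/2}\) for all \(x\).\footnote{This is the
model of \citet{hu2026}, who treat \(\sigma\) as a constant. The coordinates of \(W\) may be
dependent.}

\paragraph{Our Contributions.}
The new step is a direct comparison of two failure probabilities. It needs no assumption on the
law of the sketch.

\begin{mainresult}{General projection, Theorem~\ref{thm:general}}
For every random \(P\), every \(\eta>0\), and every fixed matrix \(B\) with \(\norm{B}\leq1\),
\[
  \Pr\big(\norm{B^{\top}(P^{\top}P-I)B}>5\eta\big)\leq 36\,e^{\fro{B}^2}\,p(\eta).
\]
\end{mainresult}

For \(B=F^{1/2}(F+\lambda I)^{-1/2}\), the exponent equals \(d_\lambda(F)\). This leads to the
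main theorem of \citet[Theorem~2]{hu2026}, with the same hypotheses, conclusion and parameter
range.

\begin{mainresult}{Regularized projection, Theorem~\ref{thm:upper}}
A sub-Gaussian sketch with \(m=\Omega\big((d_\lambda(F)+\log(1/\delta))/\varepsilon^2\big)\)
rows satisfies, with probability at least \(1-\delta\),
\[
  \abs{\ttau_\lambda(g,g')-\tau_\lambda(g,g')}
  \leq\varepsilon\sqrt{\tau_0(g,g)}\sqrt{\tau_0(g',g')}
  \qquad\text{for all }g,g'\in\range(F).
\]
\end{mainresult}

The complete proof consists of Theorem~\ref{thm:general}, the deduction in
Section~\ref{sec:regularized}, and the textbook scalar estimate in Lemma~\ref{lem:scalar},
which we also prove. Theorems~\ref{thm:lower} and~\ref{thm:factorized} recover the accompanying
lower bound and factorized guarantee, and the main proof uses neither. We do not revisit the
results of \citet{hu2026} on \(\lambda=0\) or on gradients outside \(\range(F)\).

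\subsection{Related Works}\label{sec:related}
For sub-Gaussian rows, the covariance bound in question is due to \citet{kl2017}, who used
generic chaining. \citet{hu2026} follow the derivation in \citet[Chapter~9]{vershynin2018}.
In the sketching literature, \citet{cnw2016} obtain the bound from a moment condition on
subspace embeddings, and \citet{acw2017} give effective-dimension guarantees for sketched ridge
regression. The classical net argument~\citep{sarlos2006} starts from a one-vector tail bound,
as we do, but loses a factor exponential in the rank of \(B\). Recently, \citet{seth2026}
studied the bias and noise of projected influence, which is a different question from the
uniform guarantee considered here.

Two chaining-free proofs of the covariance bound are the closest precedents.
\citet[Theorem~1]{zhivotovskiy2024}, building on the PAC-Bayesian method of Catoni and
coauthors, shifts a Gaussian by a vector whose squared length is of the order of the effective
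rank, and truncates it to a set of probability at least \(1/2\) using Markov's inequality. Both
choices reappear below. \citet[Theorem~3]{bahmani2025} gives the shortest earlier proof we
know. He evaluates the error form at an independent Gaussian vector, shows that it is large with
probability not too small by resampling the coordinate along an extreme eigenvector, and
exchanges the two expectations to bound high moments. Our proof shares this plan of Gaussian
testing.

Our addition is a three-point argument that applies to the \emph{relative} error of the test
vector. Relative error is what the JL tail bound measures, so the high moments drop out of the
proof. The individual devices are classical. A Gaussian shift is combined with Markov's
inequality in the proof of the dual Sudakov inequality~\citep[Section~3.3]{lt1991}, and
recovering a value of a polynomial from its values at random points is the idea behind
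self-correction~\citep{lipton1991,blr1993}.

\section{Influence Approximation from a One-Vector Bound}\label{sec:main}

\subsection{General Projection}\label{sec:general}
A sketch with a large error in one direction \(h\) cannot confine the error to that direction.
For a typical \(x\), it must also distort one of \(x-h\), \(x\), \(x+h\). A Gaussian vector
therefore has a definite chance of detecting the error without knowing \(h\).

\begin{theorem}[Covariance deviation of general projection]\label{thm:general}
Let \(P\in\R^{m\times d}\) be any random matrix, and fix \(B\in\R^{d\times n}\) with
\(\norm{B}\leq1\). For every \(\eta>0\),
\[
  \Pr\big(\norm{B^{\top}(P^{\top}P-I)B}>5\eta\big)\leq 36\,e^{\fro{B}^2}\,p(\eta).
\]
\end{theorem}
\begin{proof}
Let \(D\coloneqq\fro{B}^2\), which we may assume positive, and let
\(z\sim\mathcal N(0,I_n)\) be independent of \(P\). For each value of \(P\), define
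\[
  q(x)\coloneqq\norm{PBx}^2-\norm{Bx}^2,\qquad
  S_P\coloneqq\big\{x\in\R^n:\abs{q(x)}>\eta\norm{Bx}^2\big\}.
\]
Call \(P\) \emph{bad} if \(\norm{B^{\top}(P^{\top}P-I)B}>5\eta\), and fix a bad \(P\). Scaling an
extreme eigenvector gives \(h\) with \(\norm{h}^2=D\) and \(\abs{q(h)}>5\eta D\).

Suppose that none of \(x-h\), \(x\), \(x+h\) lies in \(S_P\). The parallelogram law, first for
\(q\) and then for \(\norm{B\,\cdot\,}^2\), gives
\[
  10\eta D<2\abs{q(h)}=\abs{q(x+h)+q(x-h)-2q(x)}
  \leq\eta\big(4\norm{Bx}^2+2\norm{Bh}^2\big).
\]
Since \(\norm{Bh}^2\leq D\), this forces \(\norm{Bx}^2>2D\). For \(x=z\), that event has
probability at most \(1/2\) by Markov's inequality, because \(\E\norm{Bz}^2=D\). Hence some
\(w\in\{-h,0,h\}\) satisfies \(\Pr_z(z+w\in S_P)\geq1/6\). Writing out the shifted Gaussian
density and applying Cauchy--Schwarz,
\[
  \frac16\leq\E_z\Big[\mathbf 1_{S_P}(z)\,e^{\langle w,z\rangle-\norm{w}^2/2}\Big]
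  \leq\Pr\nolimits_z(z\in S_P)^{1/2}\,e^{\norm{w}^2/2}.
\]
Thus \(\Pr_z(z\in S_P)\geq e^{-D}/36\) for every bad \(P\). On the other hand,
\(\Pr_P(x\in S_P)\leq p(\eta)\) for every fixed \(x\). By Fubini's theorem,
\[
  \frac{e^{-D}}{36}\Pr(P\text{ is bad})\leq\Pr\nolimits_{P,z}(z\in S_P)\leq p(\eta).\qedhere
\]
\end{proof}

\subsection{Regularized Projection}\label{sec:regularized}
The only property of a \(\sigma\)-sub-Gaussian sketch that we use is the scalar Chernoff bound
\begin{equation}\label{eq:scalar}
  p(4\sigma^2u)\leq2\exp\Big(-\frac m2\min\{u,u^2\}\Big)\qquad\text{for all }u>0,
\end{equation}
proved in Lemma~\ref{lem:scalar}. Throughout, \(C\coloneqq19200\); this constant is not
optimized.

\begin{theorem}[Upper bound of regularized projection]\label{thm:upper}
Let \(F\succeq0\), \(\lambda>0\), and \(\varepsilon,\delta\in(0,1)\). Let \(P\) be a
\(\sigma\)-sub-Gaussian sketch with
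\[
  m\geq C\sigma^4\,\frac{d_\lambda(F)+\log(1/\delta)}{\varepsilon^2}.
\]
Then, with probability at least \(1-\delta\),
\begin{equation}\label{eq:goal}
  \abs{\ttau_\lambda(g,g')-\tau_\lambda(g,g')}
  \leq\varepsilon\sqrt{\tau_0(g,g)}\sqrt{\tau_0(g',g')}
  \qquad\text{for all }g,g'\in\range(F).
\end{equation}
\end{theorem}
\begin{proof}
We may assume \(F\neq0\). Write \(d_\lambda=d_\lambda(F)\), and set \(H\coloneqq F+\lambda I\),
\(B\coloneqq F^{1/2}H^{-1/2}\), \(G\coloneqq F^{1/2}P^{\top}PF^{1/2}\), and
\[
  M\coloneqq B^{\top}(P^{\top}P-I)B=H^{-1/2}(G-F)H^{-1/2}.
\]

\smallskip\noindent\textbf{Reducing to \(M\).}
This step is the algebra of \citet{hu2026}, condensed into one identity. Write \(g=F^{1/2}y\)
and \(g'=F^{1/2}y'\) with \(y,y'\in\range(F)\), so that \(\norm{y}^2=\tau_0(g,g)\) and
\(\norm{y'}^2=\tau_0(g',g')\). Every matrix \(V\) satisfies
\(V^{\top}(VV^{\top}+\lambda I)^{-1}V=I-\lambda(V^{\top}V+\lambda I)^{-1}\). Apply this to
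\(V=PF^{1/2}\) and to \(V=F^{1/2}\), and use \(G+\lambda I=H^{1/2}(I+M)H^{1/2}\):
\begin{equation}\label{eq:identity}
\begin{split}
  \ttau_\lambda(g,g')-\tau_\lambda(g,g')
  &=\lambda\,y^{\top}\big[H^{-1}-(G+\lambda I)^{-1}\big]y'\\
  &=\lambda\,y^{\top}H^{-1/2}M(I+M)^{-1}H^{-1/2}y'.
\end{split}
\end{equation}
If \(\norm{M}\leq\varepsilon/2\), then \(\norm{M(I+M)^{-1}}\leq\varepsilon\), and
\eqref{eq:goal} follows because \(\lambda\norm{H^{-1}}\leq1\).

\smallskip\noindent\textbf{Bounding \(M\).}
We have \(\fro{B}^2=d_\lambda\) and
\(\norm{B}^2\leq a\coloneqq\min\{1,d_\lambda\}\).\footnote{On a first reading, take \(a=1\).
The rescaling only serves to cover the case where \(d_\lambda\) and \(\log(1/\delta)\) are both
small.} Apply Theorem~\ref{thm:general} to \(B/\sqrt a\) with \(\eta=\varepsilon/(10a)\). In
\eqref{eq:scalar}, this corresponds to \(u=\varepsilon/(40\sigma^2a)\), for which
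\(\min\{u,u^2\}\geq\varepsilon^2/(1600\sigma^4a)\). Therefore
\begin{equation}\label{eq:M}
  \Pr\Big(\norm{M}>\frac\varepsilon2\Big)
  \leq72\exp\Big(\frac{d_\lambda}{a}-\frac{m\varepsilon^2}{3200\,\sigma^4a}\Big)
  \leq72\exp\Big(-\frac{5d_\lambda+6\log(1/\delta)}{a}\Big)
  \leq\delta,
\end{equation}
where the last step uses \(d_\lambda/a\geq1\), \(1/a\geq1\), and \(72<e^5\).
\end{proof}

\begin{remark}\label{rem:any}
Applying Theorem~\ref{thm:general} to \(B\) itself shows that, for an arbitrary random
\(P\), the guarantee \eqref{eq:goal} fails with probability at most
\(36e^{d_\lambda(F)}p(\varepsilon/10)\). So every JL distribution with accuracy
\(\varepsilon/10\) and failure probability \(\delta e^{-d_\lambda(F)}/36\) preserves
regularized influence with probability at least \(1-\delta\). Its rows may be dependent and,
unlike in the reduction of \citet[Theorem~1]{cnw2016}, no moment of \(P\) needs to be finite.
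\end{remark}

The ratio \(d_\lambda(F)/\varepsilon^2\) cannot be improved in general.
\citet[Theorem~4]{hu2026} show that, for a suitable family of \(F\), a Gaussian sketch with
\(m=o(d_\lambda(F)/\varepsilon^2)\) has error \(\Omega(\varepsilon)\) with constant
probability. In the following version, that probability tends to one.

\begin{theorem}[Lower bound of regularized projection]\label{thm:lower}
Let \(P\) have i.i.d.\ \(\mathcal N(0,1/m)\) entries, let \(F=\lambda\diag(I_k,0)\) with
\(2\leq k\leq d\), and let \(\varepsilon\in(0,1)\). With probability at least
\(1-4\big(m\varepsilon^2/d_\lambda(F)\big)^{1/4}\), some nonzero \(g\in\range(F)\) satisfies
\(\abs{\ttau_\lambda(g,g)-\tau_\lambda(g,g)}\geq(\varepsilon/6)\,\tau_0(g,g)\).
\end{theorem}

The proof, in Appendix~\ref{app:lower}, examines a single column of \(M\).

\subsection{Factorized Influence}\label{sec:factorized}
When the curvature and the sketch are both Kronecker products, it suffices to apply
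\eqref{eq:M} to each factor. This recovers \citet[Theorem~6]{hu2026}.

\begin{theorem}[Upper bound for factorized influence]\label{thm:factorized}
Let \(F=A\otimes E\) with \(A,E\succeq0\), let \(0<\lambda\leq\norm{A}\norm{E}\), and put
\(\lambda_A\coloneqq\lambda/\norm{A}\) and \(\lambda_E\coloneqq\lambda/\norm{E}\). Let
\(\varepsilon,\delta\in(0,1)\) and \(P=P_A\otimes P_E\), where the factors are
\(\sigma\)-sub-Gaussian sketches whose numbers of rows satisfy
\[
  m_A\geq27C\sigma^4\,\frac{d_{\lambda_E}(A)+\log(1/\delta)}{\varepsilon^2},\qquad
  m_E\geq27C\sigma^4\,\frac{d_{\lambda_A}(E)+\log(1/\delta)}{\varepsilon^2}.
\]
Then \eqref{eq:goal} holds with probability at least \(1-\delta\).
\end{theorem}

Appendix~\ref{app:factorized} gives the deduction.

\section{Discussion}\label{sec:discussion}
Each of the covariance bounds discussed in Section~\ref{sec:related} yields influence
guarantees through \eqref{eq:identity}, and each proof needs some scalar estimate comparable to
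\eqref{eq:scalar}. The proofs differ in how they obtain a bound that is uniform over all
directions. Table~\ref{tab:compare} lists what each uses for this step.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.24\linewidth}p{0.71\linewidth}@{}}
\toprule
Proof & Ingredients of the uniform bound\\
\midrule
\citet{hu2026} & Sub-Gaussian increments of the matrix deviation process; generic chaining;
the majorizing measure theorem.\\[3pt]
\citet{cnw2016} & A separately proved operator-norm moment bound on subspaces; a partition of
the spectrum into blocks; Minkowski's inequality over pairs of blocks.\\[3pt]
\citet{zhivotovskiy2024} & Entropy duality; a pair of truncated Gaussian posteriors and their
Kullback--Leibler divergence from the prior.\\[3pt]
\citet{bahmani2025} & High moments of the scalar error; high moments of a Gaussian norm; a
resampling coupling; a lower bound on Gaussian tails; tuning of a scale and a moment
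order.\\[3pt]
Theorem~\ref{thm:general} & The parallelogram law; Markov's inequality for \(\norm{Bz}^2\);
Cauchy--Schwarz for a Gaussian shift; Fubini's theorem.\\
\bottomrule
\end{tabular}
\caption{Routes to the bound on \(\norm{B^{\top}(P^{\top}P-I)B}\).}
\label{tab:compare}
\end{table}

The saving over the closest proof, that of \citet{bahmani2025}, has one source. A high moment of
\(q(z)\) receives contributions from unusually long test vectors and from unusually large
distortions, and both must be estimated. The event \(z\in S_P\) is unchanged when \(z\) is
rescaled, and it records only whether a single threshold is crossed. Its probability is thus at
most \(p(\eta)\) by definition, and the mean of \(\norm{Bz}^2\) is all we need to know about the
length of the test vector. The earlier methods have uses that we do not address, such as index
sets other than ellipsoids.

\section{Conclusion}\label{sec:conclusion}
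The effective-dimension guarantee for projected influence follows from the one-vector JL bound
at failure probability of order \(\delta e^{-d_\lambda(F)}\). The effective dimension enters as
the mean squared length of the whitened test vector \(Bz\), and \(e^{d_\lambda(F)}\) is the cost
of a Gaussian shift with that squared length. One limitation is that very sparse sketches do not
have such small one-vector failure probabilities, although they can be good subspace embeddings.
We leave open whether they admit an equally short analysis.

\appendix

\section{Proofs for Section~\ref{sec:regularized} (Regularized Projection)}

\subsection{Proof of One-Vector Concentration}
The following is a standard case of Bernstein's inequality. We prove it so that
Theorem~\ref{thm:upper} depends on no quoted concentration result.

\begin{lemma}\label{lem:scalar}
Every \(\sigma\)-sub-Gaussian sketch satisfies \eqref{eq:scalar}.
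\end{lemma}
\begin{proof}
By homogeneity, it suffices to consider a unit vector \(x\). Put
\(Y\coloneqq\langle W,x\rangle^2/(4\sigma^2)\), so that
\(\norm{Px}^2-1=\frac{4\sigma^2}{m}\sum_{i=1}^m(Y_i-\E Y)\) for i.i.d.\ copies \(Y_i\) of \(Y\).
With \(\xi\sim\mathcal N(0,1)\) independent of \(W\),
\[
  \E e^{Y}=\E e^{\xi\langle W,x\rangle/(\sqrt2\sigma)}\leq\E e^{\xi^2/4}=\sqrt2.
\]
Since \(Y\geq0\), the exponential series gives \(e^{sY}\leq1+sY+s^2(e^Y-1)\) for
\(\abs{s}\leq1\). Hence \(\E e^{sY}\leq1+s\E Y+s^2/2\leq e^{s\E Y+s^2/2}\). Markov's inequality,
applied to each tail with \(s=\min\{1,u\}\), yields
\[
  \Pr\Big(\Big\lvert\sum_{i=1}^m(Y_i-\E Y)\Big\rvert>mu\Big)
  \leq2e^{-msu+ms^2/2}\leq2e^{-m\min\{u,u^2\}/2}.\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}
The instance is that of \citet{hu2026} with its block of small eigenvalues removed.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
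Here \(d_\lambda(F)=k/2\leq k-1\). Let \(w_1,\dots,w_k\) be the first \(k\) columns of
\(\sqrt m\,P\), let \(\Sigma_{ij}\coloneqq\langle w_i,w_j\rangle/m\), and put
\(\rho\coloneqq\norm{\Sigma-I_k}\). Then \(M=\frac12\diag(\Sigma-I_k,0)\). Choose a unit
eigenvector \(y\in\range(F)\) of \(M\) with eigenvalue \(\pm\rho/2\), and let \(g=F^{1/2}y\).
Then \(\tau_0(g,g)=1\), and since \(Hy=2\lambda y\), identity \eqref{eq:identity} gives
\[
  \abs{\ttau_\lambda(g,g)-\tau_\lambda(g,g)}\geq\frac{\rho}{2(2+\rho)}.
\]
This is at least \(\varepsilon/6\) whenever \(\rho\geq\varepsilon\).

The first column of \(\Sigma-I_k\) shows that
\(\rho^2\geq\sum_{j=2}^k\Sigma_{j1}^2=Z_1Z_2/m^2\), where
\[
  Z_1\coloneqq\norm{w_1}^2\sim\chi^2_m,\qquad
  Z_2\coloneqq\sum_{j=2}^k\big\langle w_j,w_1/\norm{w_1}\big\rangle^2\sim\chi^2_{k-1}.
\]
For \(Z\sim\chi^2_n\) and \(b>0\), Markov's inequality and \((1+t)^n\geq1+nt\) give
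\[
  \Pr(Z\leq bn)\leq e^{1/2}\,\E e^{-Z/(2bn)}
  =e^{1/2}\Big(1+\frac1{bn}\Big)^{-n/2}\leq\sqrt{eb}\leq2\sqrt b.
\]
Take \(b=\varepsilon\sqrt{m/d_\lambda(F)}\). With probability at least \(1-4\sqrt b\), both
\(Z_1>bm\) and \(Z_2>b(k-1)\), and then \(\rho^2>b^2(k-1)/m\geq\varepsilon^2\).
\end{proof}

\section{Proofs for Section~\ref{sec:factorized} (Factorized Influence)}\label{app:factorized}
We use the three-term expansion of \citet{hu2026}. Working in the semidefinite order avoids
diagonalizing the factors.

\begin{proof}[Proof of Theorem~\ref{thm:factorized}]
Put \(\theta\coloneqq\varepsilon/6\) and
\begin{align*}
  X&\coloneqq A^{1/2}(P_A^{\top}P_A-I)A^{1/2}, & U&\coloneqq\theta(A+\lambda_EI),\\
  Y&\coloneqq E^{1/2}(P_E^{\top}P_E-I)E^{1/2}, & V&\coloneqq\theta(E+\lambda_AI).
\end{align*}
Since \(\lambda_E\leq\norm{A}\), we have \(d_{\lambda_E}(A)\geq1/2\), and so
\(d_{\lambda_E}(A)+\log(2/\delta)\leq3\big(d_{\lambda_E}(A)+\log(1/\delta)\big)\). The same holds
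for \(d_{\lambda_A}(E)\). Hence \eqref{eq:M} applies to \((A,\lambda_E,P_A)\) and to
\((E,\lambda_A,P_E)\) with parameters \((\varepsilon/3,\delta/2)\). With probability at least
\(1-\delta\), we therefore have \(\pm X\preceq U\) and \(\pm Y\preceq V\). On this event
\(\pm X\otimes Y\preceq U\otimes V\), because
\[
  2(U\otimes V\pm X\otimes Y)=(U+X)\otimes(V\pm Y)+(U-X)\otimes(V\mp Y)\succeq0.
\]
Now \(G=(A+X)\otimes(E+Y)\). Using \(\lambda_AA\preceq\lambda I\),
\(\lambda_EE\preceq\lambda I\), and \(\lambda_A\lambda_E\leq\lambda\), we obtain
\[
  \pm(G-F)\preceq U\otimes E+A\otimes V+U\otimes V
  \preceq(2\theta+3\theta^2)H\preceq\frac\varepsilon2H.
\]
Thus \(\norm{M}\leq\varepsilon/2\), and \eqref{eq:identity} gives \eqref{eq:goal} as before.
\end{proof}

\end{document}
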